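# When Does Timing Matter? Constant and Time-Varying Outreach in Nonlinear Disease Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Outreach against an endemic disease can run at a steady rate, come in pulses, or rotate between groups. We determine how much such timing can gain in nonlinear multigroup SIS models with aging and movement. We work in continuous time, with constant group sizes and parameters and a positive inflow of infection into each group. Contact and movement patterns are arbitrary.

When the parameters are known, every periodic schedule is matched or beaten by a lottery over constant allocations, in long-run prevalence and spending in every group at once. Consequently, when illness and outreach have linear costs, one constant allocation is optimal among all schedules, up to an additive term independent of the horizon. Under a total budget, the same holds for a schedule with one switch. Finding the best allocation is a nonconvex problem, and we approximate its global optimum by linear programming.

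Uncertainty changes the answer. With $m$ possible parameter scenarios, a lottery can match any periodic schedule by spending $m$ times as much, and the factor $m$ is tight. At equal spending, two scenarios already allow an unbounded gap in disease burden.

## Introduction

Programs against tuberculosis and gonorrhea run for decades, so a planner must decide when to conduct outreach as well as whom to reach. Wilder, Suen, and Tambe (2018) address the second question. Their MCF-SIS model follows a treatable disease through a population whose members age, move, and die. They choose one vector of clearance rates and hold it fixed for up to 25 years, both when the parameters are known and when they are random.

Is a fixed vector the right kind of policy? A planner could instead run periodic campaigns, treat one group just before its neighbors, or follow a cohort as it ages. Such schedules form an infinite-dimensional family, so simulating a few cannot settle the question.

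The answer is known for linearized dynamics. There, prevalence is convex in the schedule (Colaneri et al. 2014; Rantzer and Bernhardsson 2014), and averaging the time shifts of a periodic schedule can only help. An endemic disease, however, is held in check by the depletion of susceptibles, which linearization discards. In the nonlinear model, even equilibrium prevalence can be concave in a clearance rate (Van Mieghem and Omic 2013). Averaging can then make a schedule worse. Existing nonlinear analyses concern one-dimensional systems (Bayen, Rapaport, and Tani 2020) or special population structures (Rowthorn, Laxminarayan, and Gilligan 2009; Akhil, Altman, and Sundaresan 2019).

We answer the question for any number of groups, in the continuous-time model with positive inflows. Our *first* contribution is a domination theorem for known, constant parameters (Theorem 1). Any periodic schedule can be replaced by a lottery over constant allocations with the same average effort and no greater average prevalence in each group. The proof uses the continuous submodularity of the dynamics as a function of the *state*.

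Our *second* contribution describes optimal policies under linear costs (Theorems 2 and 3). A constant allocation is optimal in the long run. For almost all positive illness costs, sustained oscillation in prevalence is strictly worse. With seasonal parameters, multi-year cycles gain nothing over annual schedules. We also bound the value of feedback in finite populations.

Our *third* contribution is an algorithm, SOLO (Steady Outreach via Linear Optimization). It finds a constant allocation whose long-run cost is within $\epsilon$ of the best schedule's (Theorem 4). Its runtime is polynomial in the input length, the relative accuracy, and the ratio of the largest rate to the smallest inflow.

Our *fourth* contribution concerns a planner who commits to a plan knowing only a distribution over $m$ scenarios. In the worst case, periodic timing is then worth exactly a factor of $m$ in spending (Theorem 5).

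## MCF-SIS with time-varying outreach

There are $n$ groups of constant size, and $x_i\in[0,1]$ is the infected fraction of group $i$. The continuous-time form of MCF-SIS is

$$\dot x_i=a_i+(1-x_i)\sum_j\beta_{ij}x_j+\sum_{j\ne i}M_{ij}x_j-\nu_ix_i. \tag{1}$$

Here $\beta\ge0$ is the contact matrix. The inflow $a_i>0$ of outside infection may be arbitrarily small. $M_{ij}\ge0$ is the rate of arrivals from group $j$ per member of group $i$, so aging is the case $j=i-1$. The rate $\nu_i$ combines cure, death, and departure, and its status quo value is $L_i$. We assume $a_i+\sum_{j\ne i}M_{ij}\le L_i$, which holds when arrivals balance departures and infection does not lower mortality.

Equation 1 is the model of Lajmanovich and Yorke (1976) with movement and inflow. The submodularity proof of Wilder et al. treats the susceptible counts as coefficients independent of $\nu$. We keep the factor $1-x_i$.

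Our structural results hold for any system $\dot x=f(x,\nu)$ with $f_i(x,\nu)=g_i(x)-\nu_ix_i$, where $g$ is twice continuously differentiable on $[0,1]^n$ and

- **(A1)** $\partial_jg_i\ge0$ for $j\ne i$;
- **(A2)** $\partial_j\partial_kg_i\le0$ for all $i,j,k$;
- **(A3)** $g_i(\mathbf 0)\ge a>0$ and $g_i(\mathbf 1)\le L_i$.

Equation 1 satisfies all three. Condition (A2) says that each $g_i$ is DR-submodular. By (A1) and (A3), whenever $\nu\ge L$,

$$f_i\ge a\ \text{ if }x_i=0,\qquad f_i\le0\ \text{ if }x_i=1. \tag{2}$$

Hence trajectories stay in the cube.

**Interventions:** An *allocation* is a vector $\nu$ in a box $[L,U]$. A *schedule* is a measurable function $\nu(t)$ with values in this box. The caps $U_i$ can be arbitrarily large, so schedules include arbitrarily sharp pulses. A *lottery* is a random allocation, drawn once and held fixed.

**Optimization formulation:** Fix weights $c,w\ge0$. The *burden* is $c\cdot x$, the *spending* is $w\cdot(\nu-L)$, and the *cost* $C(x,\nu)$ is their sum. We write $\langle\cdot\rangle_T$ for the time average over $[0,T]$. The planner minimizes either average cost, or average burden subject to a bound on average spending.

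**Stability:** We need a quantitative form of a standard fact about concave cooperative systems (see Smith 1995). Let $\|\cdot\|$ be the maximum norm. Let $H$ bound $\sum_j|\partial_jf_i|$ for all $i$, $x$, and $\nu\in[L,U]$, and put $\Gamma=9H/a^2$.

**Lemma 1.** *Let $x(t)$ be a trajectory under a schedule $\nu$. Let $y(t)$ be a Lipschitz path in the cube with $\|\dot y-f(y,\nu)\|\le\eta$. Then*

$$\|x(t)-y(t)\|\le\frac{3H}{a}e^{-at/3}\|x(0)-y(0)\|+\Gamma\eta .$$

*Proof.* Let $J(t)$ be the Jacobian of $f$ along any trajectory $x(t)$. By (A2), each $f_i$ is concave along nonnegative directions, so $f-Jx\ge g(\mathbf0)\ge a\mathbf1$. By (2), $H\ge a$. Put $\kappa=a/(2H)\le1/2$ and $z(t)=e^{-at/3}(x(t)+\kappa\mathbf1)$. Then

$$\dot z-Jz\ge e^{-at/3}\Big(a-\kappa H-\frac a3(1+\kappa)\Big)\mathbf1\ge0.$$

The off-diagonal entries of $J$ are nonnegative. So every solution of $\dot\zeta=J\zeta$ satisfies $|\zeta(t)|\le\|\zeta(0)\|\,z(t)/\kappa$ coordinatewise.

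The same argument applies from any starting time. The flow $\Phi_{s,t}$ therefore has derivative of norm at most $(3H/a)e^{-a(t-s)/3}$, which gives the first term. For the second, integrate $\frac{d}{ds}\Phi_{s,t}(y(s))=D\Phi_{s,t}\,(\dot y-f(y,\nu))$ over $s\in[0,t]$. $\square$

By Lemma 1, each allocation has a unique, globally attracting equilibrium $\bar x(\nu)$. Likewise, each periodic schedule has an attracting trajectory with the same period. Taking $y$ constant gives

$$\|y-\bar x(\nu)\|\le\Gamma\|f(y,\nu)\|, \tag{3}$$

so $\bar x$ is $\Gamma$-Lipschitz. Any two trajectories under the same schedule satisfy

$$\int_0^\infty\|x(t)-y(t)\|\,dt\le\Gamma. \tag{4}$$

Finally, (A1) gives the usual comparison principle (Smith 1995): raising $\nu$ can only lower the trajectory. In particular, $\bar x$ is nonincreasing.

## Structural approach

We turn a schedule into a lottery in two steps. First, we sort the prevalence values of each group separately, so that all groups are low together and high together. Sorting alone is not enough, because the rates that would hold the sorted states steady may lie outside $[L,U]$. The second step repairs this, using only changes that cannot hurt the planner.

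Throughout, $\varphi$ ranges over continuous nondecreasing concave functions, and $\psi$ over continuous convex functions.

Consider random pairs $(X_i,V_i)$, one per group, where $X_i$ takes finitely many values in $[0,1]$ and $V_i\in[L_i,U_i]$. Call them *$\eta$-balanced* if, for each $i$, there is a random vector $Y$ such that $Y_i=X_i$, each $Y_j$ is distributed as $X_j$, and

$$\mathbb E\big[g_i(Y)-V_iX_i\ \big|\ X_i\big]\le\eta .$$

Different groups $i$ may use different joint distributions. We will see that a periodic trajectory, observed at a random time, is nearly balanced.

A *profile* consists of positive weights $p_1,\dots,p_q$ summing to one, states $x^1\le\dots\le x^q$ in the cube, and allocations $v^1,\dots,v^q$. It is *admissible* if all of its prefix sums satisfy

$$S_i(s):=\sum_{k\le s}p_k\big(f_i(x^k,v^k)-\eta\big)\le0 .$$

It *improves on* the pairs if, for all $i$, $\varphi$, and $\psi$,

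$$\sum_kp_k\varphi(x_i^k)\le\mathbb E\varphi(X_i),\qquad\sum_kp_k\psi(v_i^k)\le\mathbb E\psi(V_i).$$

The sorting step rests on a classical inequality.

**Lemma 2** (Lorentz 1953; Tchen 1980). *Let $\Phi$ be a submodular function on a product of finite subsets of $\mathbb R$. Let $Z$ be a random point of this product whose coordinates have quantile functions $Q_1,\dots,Q_n$. Then $\mathbb E\Phi(Z)\ge\int_0^1\Phi(Q_1(\theta),\dots,Q_n(\theta))\,d\theta$.*

**Lemma 3.** *For any $\eta$-balanced pairs, some admissible profile improves on them.*

*Proof.* Cut $(0,1)$ into consecutive intervals on which the quantile functions of all the $X_j$ are constant. Let $p_k$ be the length of interval $k$, and let $x^k$ be the vector of quantiles there. Put $v_i^k=\mathbb E[V_i\mid X_i=x_i^k]$. The distribution of each $X_i$ is unchanged, so this profile improves on the pairs by Jensen's inequality.

Fix $i$ and $s$, and take $Y$ from the definition of balance. Draw an index $I$ with distribution $p$ such that $x_i^I=X_i$, independently of everything else given $X_i$. Balance gives

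$$\mathbb E\big[\mathbf1\{I\le s\}\,g_i(Y)\big]\le\sum_{k\le s}p_k(v_i^kx_i^k+\eta).$$

Consider $\Phi(k,y_{-i})=\mathbf1\{k\le s\}\,g_i(x_i^k,y_{-i})$. Its increment in any $y_j$ is nonincreasing in the other coordinates of $y_{-i}$, by (A2). The increment is also nonincreasing in $k$: by (A1) and (A2) it is a product of two nonnegative, nonincreasing factors. So $\Phi$ is submodular. By Lemma 2, the left side above is at least $\sum_{k\le s}p_kg_i(x^k)$. $\square$

An admissible profile can still have a low state where prevalence is falling and a high state where it is rising. The next lemma is the main step. If the low state receives more effort, we move effort to the high state. Otherwise, we move infection there.

**Lemma 4.** *Let $0\le\eta<a$. For any $\eta$-balanced pairs, some profile improves on them and satisfies $f_i(x^k,v^k)=\eta$ for all $i$ and $k$.*

*Proof.* Fix the weights from Lemma 3. The admissible profiles with these weights that improve on the pairs form a nonempty compact set. Choose a member minimizing

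$$\Psi=\sum_{i,k}p_k\Big[(v_i^k)^2+3x_i^k-(x_i^k)^2\Big].$$

We use three kinds of small change within one group:

- lowering one prevalence;
- moving two prevalences apart while preserving their weighted sum;
- moving two unequal rates together while preserving their weighted sum.

Each preserves improvement and strictly lowers $\Psi$. So no such change can produce an admissible profile. Fix $i$ and write $F_k=f_i(x^k,v^k)-\eta$. Below, $\sigma>0$ is sufficiently small.

*Ties.* Suppose $x_i^k=x_i^{k+1}$. If $v_i^k<v_i^{k+1}$, raise the first rate by $\sigma/p_k$ and lower the second by $\sigma/p_{k+1}$. This does not raise $S_i(k)$ and changes no other prefix sum, a contradiction. So $v_i^k\ge v_i^{k+1}$, and (A1) gives

$$x_i^k=x_i^{k+1}\ \Longrightarrow\ F_k\le F_{k+1}. \tag{5}$$

*A state that can move down.* Suppose some $F_k$ is nonzero, and let $k$ be the first such index. Admissibility forces $F_k<0$. By (2) and $\eta<a$, we have $x_i^k>0$. If $k>1$, then (5) gives $x_i^{k-1}<x_i^k$. So $x_i^k$ can be lowered slightly without breaking the ordering.

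Suppose that $S_i(s)<0$ for every $s\ge k$. Lowering $x_i^k$ slightly keeps these sums negative. By (A1), it does not raise the sums of other groups. This is a contradiction.

*A state that can move up.* Hence there is a first $l>k$ with $S_i(l)=0$. Then $F_l>0$, and $S_i(s)<0$ for $k\le s<l$. By (2), $x_i^l<1$. If $l<q$, then $x_i^l<x_i^{l+1}$, since otherwise (5) would give $S_i(l+1)>0$. So $x_i^l$ can be raised slightly. There are now two cases.

*Case 1: $v_i^k>v_i^l$.* Lower $v_i^k$ by $\sigma/p_k$ and raise $v_i^l$ by $\sigma/p_l$. The sums $S_i(s)$ with $k\le s<l$ stay negative. Those with $s\ge l$ change by $\sigma(x_i^k-x_i^l)\le0$. No other sum changes, so the profile remains admissible, a contradiction.

*Case 2: $v_i^k\le v_i^l$.* Lower $x_i^k$ by $\sigma/p_k$ and raise $x_i^l$ by $\sigma/p_l$. For $k\le s<l$, the sum $S_i(s)$ stays negative, and the sums of other groups do not rise, by (A1).

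Now take $s\ge l$ and any group $j$. Since $f_j$ is concave in $x_i$, the change in $S_j(s)$ is at most

$$\sigma\big[\partial_if_j(x^l,v^l)-\partial_if_j(x^k,v^k)\big]
=\sigma\big[\partial_ig_j(x^l)-\partial_ig_j(x^k)\big]-\sigma\,\mathbf1\{j=i\}\,(v_i^l-v_i^k).$$

This is nonpositive by (A2) and the case assumption. Again the profile remains admissible, a contradiction.

Therefore every $F_k$ is zero. $\square$

We can now prove the main result.

**Theorem 1.** *Assume (A1)–(A3). Let $x(t)$ be a trajectory under any schedule on $[0,T]$, with $x(T)\le x(0)$. There is a lottery $\hat\nu$ such that, for all $i$, $\varphi$, and $\psi$,*

$$\mathbb E\,\varphi\big(\bar x_i(\hat\nu)\big)\le\langle\varphi(x_i)\rangle_T,\qquad\mathbb E\,\psi(\hat\nu_i)\le\langle\psi(\nu_i)\rangle_T.$$

*In particular, $\mathbb E\hat\nu=\langle\nu\rangle_T$. Without the condition $x(T)\le x(0)$, the same holds for $\lambda$-Lipschitz $\varphi$ after adding $\lambda\Gamma/T$ to the first bound.*

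The condition $x(T)\le x(0)$ holds over one period of a periodic trajectory. By comparison, it also holds for every campaign that starts at the status quo equilibrium $\bar x(L)$.

*Proof.* Take an integer $G>H/a$ and a uniformly random time $t\in[0,T]$. Let $X_i$ be $x_i(t)$ rounded down to a multiple of $1/G$, and let $V_i=\nu_i(t)$. For every rounding cell $E$,

$$\int_0^T\mathbf1_E(x_i)\,f_i(x,\nu)\,dt=\int_{x_i(0)}^{x_i(T)}\mathbf1_E(s)\,ds\le0.$$

Rounding changes $f_i$ by at most $\eta=H/G$. So the pairs are $\eta$-balanced, with $Y=X$.

Apply Lemma 4, and let $\hat\nu^G$ equal $v^k$ with probability $p_k$. By (3), $\|x^k-\bar x(v^k)\|\le\Gamma\eta$. Since $\varphi$ is uniformly continuous, $\hat\nu^G$ satisfies the claimed inequalities up to errors that vanish as $G\to\infty$. The box is compact, so a subsequence converges in distribution. Its limit is the required lottery, because $\bar x$ is continuous. Taking $\psi(v)=\pm v$ gives the equality of means.

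For the last claim, repeat the schedule with period $T$. Apply the result to its periodic trajectory, and use (4). $\square$

## Optimal policies

Let $\rho=\min_\nu C(\bar x(\nu),\nu)$. For $K\ge0$, let $B(K)$ be the least expected equilibrium burden of a lottery with expected spending at most $K$. Put $\Delta=\Gamma\|c\|_1$.

**Theorem 2.** *Assume (A1)–(A3), and take any initial state.*

*(a) For every $T$, every schedule has total cost at least $\rho T-\Delta$. A constant allocation attaining $\rho$ has total cost at most $\rho T+\Delta$.*

*(b) Every schedule with total spending at most $KT$ has total burden at least $B(K)T-\Delta$. Some such schedule is constant except for one switch and has total burden at most $B(K)T+2\Delta$.*

*(c) Suppose all $c_i>0$, and all allocations attaining $\rho$ have the same equilibrium $x^*$. For each $w$, this holds for almost every positive $c$. Then every schedule with $\langle C\rangle_T\to\rho$ satisfies $\langle\|x-x^*\|^2\rangle_T\to0$.*

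*Proof.* Both lower bounds follow from Theorem 1 with $\varphi(s)=s$. The upper bound in (a) follows from (4).

For (b), consider the compact planar set of (spending, equilibrium burden) pairs. An optimal lottery gives a boundary point of its convex hull, so two allocations suffice. Run each for its share of the horizon, and apply (4) to both phases.

For (c), note that $\rho$ is concave in $c$ and that every optimal equilibrium is a supergradient. A concave function is differentiable almost everywhere, which gives the uniqueness claim.

Now let $\hat\nu$ be the lottery for horizon $T$. Put $\hat x=\bar x(\hat\nu)$ and $d_i=\langle x_i\rangle_T-\mathbb E\hat x_i\ge-\Gamma/T$. Then

$$\langle C\rangle_T-\rho=\big(\mathbb E\,C(\hat x,\hat\nu)-\rho\big)+c\cdot d.$$

The left side tends to zero and the bracket is nonnegative. So $d\to0$ and the bracket tends to zero. By compactness and uniqueness, $\hat x\to x^*$ in probability. Theorem 1 with $\varphi(s)=2s-(s-x_i^*)^2$ gives

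$$\langle(x_i-x_i^*)^2\rangle_T\le\mathbb E(\hat x_i-x_i^*)^2+2d_i+4\Gamma/T\to0.\qquad\square$$

Part (b) also bears on the formulation of Wilder et al., where the budget binds at every instant. If $K$ and $B(K)$ are positive, one of the two allocations satisfies $\text{burden}/B(K)+\text{spending}/K\le2$. That single allocation spends at most $2K$. Its long-run burden is at most twice that of any schedule with budget $K$.

**Seasons:** When the parameters vary through the year, a schedule may need to follow them. It gains nothing from a longer cycle.

**Theorem 3.** *Let $g(t,x)$ be twice continuously differentiable, have period 1 in $t$, and satisfy (A1)–(A3) at all times, with common $a$ and $H$. Let $\rho_1$ be the infimum of long-run average cost over schedules of period 1. For every integer $T$, every schedule has total cost at least $\rho_1T-\Delta$.*

*Proof.* The proof of Lemma 1 applies unchanged. By (4), it suffices to show $\langle C\rangle_T\ge\rho_1$ when the schedule and its trajectory have period $T$.

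We treat the time of year as an age. For an integer $R\ge2$, define a time-invariant system with groups $(i,r)$, where $r$ is taken modulo $R$:

$$\tilde g_{i,r}(z)=g_i(r/R,z_{\cdot,r})+R\,(z_{i,r-1}-z_{i,r}).$$

It satisfies (A1)–(A3) with the same $a$. Draw a year $\tau$ uniformly from $\{0,\dots,T-1\}$. For $r=1,\dots,R$, let $X_{i,r}=x_i(\tau+r/R)$. Let $V_{i,r}$ be the mean of $\nu_i$ over the preceding interval of length $1/R$.

For group $(i,r)$, form $Y$ from the $R$ consecutive samples of the trajectory ending at time $\tau+r/R$. Periodicity gives its coordinates the required distributions. The dynamics give $\tilde g_{i,r}(Y)-V_{i,r}X_{i,r}=O(1/R)$. So the pairs are $\eta$-balanced with $\eta=O(1/R)$, and Lemma 4 applies for large $R$.

Each state and allocation $(z^k,v^k)$ of the resulting profile satisfies

$$R\,(z^k_{i,r}-z^k_{i,r-1})=g_i(r/R,z^k_{\cdot,r})-v^k_{i,r}z^k_{i,r}-\eta .$$

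Read $v^k$ as a step schedule of period 1. The linear interpolation of $z^k$ has bounded slope and solves the dynamics up to $O(1/R)$. Lemma 1 therefore gives

$$\rho_1\le\frac1R\sum_rC(z^k_{\cdot,r},v^k_{\cdot,r})+O(1/R).$$

Average over $k$ and use improvement to get $\rho_1\le\langle C\rangle_T+O(1/R)$. Let $R\to\infty$. $\square$

**Finite populations:** Consider an agent-level version of (1) with at least $N$ agents per group, in which departing agents are replaced at once. Let $X_j$ be the infected fractions. A susceptible position in group $i$ becomes infected at rate $a_i+\sum_j(\beta_{ij}+M_{ij})X_j$, where $M_{ii}=0$. An infected position becomes susceptible at rate $\nu_i-a_i-\sum_jM_{ij}X_j$. A *policy* may choose $\nu(t)$ from the entire past of every agent.

**Corollary 1.** *Every policy has $\mathbb E\langle C\rangle_T\ge\rho-\Delta/T-O(N^{-1/2})$. An optimal constant allocation has $\mathbb E\langle C\rangle_T\le\rho+\Delta/T+O(N^{-1/2})$. The implied constants depend on the model and on $c$, but not on $T$ or the policy.*

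*Proof.* We follow Kurtz (1970). The process $W(t)=X(t)-X(0)-\int_0^tf(X,\nu)\,ds$ is a martingale whose variance grows at rate $O(1/N)$. Let $x$ solve (1) from $X(0)$ under the realized schedule.

Divide time into windows of a fixed length $t_0$ with $(3H/a)e^{-at_0/3}\le1/2$. At the start of each window, launch another solution of (1) from the current value of $X$. By the inequalities of Gronwall and Doob, its expected maximum distance from $X$ in that window is $O(N^{-1/2})$.

By Lemma 1, each window thus multiplies $\mathbb E\|X-x\|$ by at most $1/2$ and adds $O(N^{-1/2})$. Hence $\mathbb E\|X(t)-x(t)\|=O(N^{-1/2})$ for all $t$. Apply Theorem 2(a) to each realization of $x$. $\square$

## The SOLO algorithm

It remains to minimize $C(\bar x(\nu),\nu)$, which is not convex. For Equation 1, however, balance is a linear condition on the distributions of pairs of groups. This lets us use Lemma 4 algorithmically.

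**Value oracle:** Take a box $\mathcal B=[L',U']\subseteq[L,U]$ and an integer $G>H/a$. Put $\eta=H/G$, and let $s,s'$ range over $\{0,1/G,\dots,1\}$. The linear program has three kinds of variables:

- a probability distribution $p_i(s)$ for each group;
- efforts $z_i(s)$ with $L_i'p_i(s)\le z_i(s)\le U_i'p_i(s)$;
- joint distributions $\pi_{ij}(s,s')$ with marginals $p_i$ and $p_j$, for $j\ne i$.

It minimizes $\sum_{i,s}\big(c_i\,s\,p_i(s)+w_iz_i(s)\big)-w\cdot L$ subject to, for all $i$ and $s$,

$$\big(a_i+\beta_{ii}s(1-s)\big)p_i(s)+\sum_{j\ne i}\sum_{s'}\big((1-s)\beta_{ij}+M_{ij}\big)s'\,\pi_{ij}(s,s')-s\,z_i(s)\le\eta\,p_i(s).$$

Let $\mathrm{LP}(\mathcal B)$ be its value, and let $\rho(\mathcal B)$ be the least equilibrium cost over $\mathcal B$.

**Lemma 5.** $\rho(\mathcal B)-\Delta\eta\le\mathrm{LP}(\mathcal B)\le\rho(\mathcal B)$.

*Proof.* Round the equilibrium of an optimal allocation down to the grid. Point masses at the rounded state, together with that allocation, form a feasible solution. This proves the upper bound.

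Conversely, take any feasible solution. Draw $X_i$ from $p_i$ and set $V_i=z_i(X_i)/p_i(X_i)$. Given $X_i$, draw the other $Y_j$ independently from the conditional distributions of the $\pi_{ij}$. The constraints say exactly that the pairs are $\eta$-balanced. Apply Lemma 4 with the box $\mathcal B$, and then (3). This gives a lottery on $\mathcal B$ whose expected equilibrium cost is at most the objective plus $\Delta\eta$. $\square$

Lemma 4 is not constructive, but bisection turns approximate values into an allocation.

**Algorithm 1** SOLO

```
1: function SOLO(R, G)
2:     B ← [L, U]
3:     for r = 1...R do
4:         for i = 1...n do
5:             cut B in half along coordinate i
6:             B ← the half with the smaller LP value
7:     return any point of B
```

**Theorem 4.** *For Equation 1 with rational data and any $\epsilon>0$, SOLO finds a constant allocation whose long-run average cost is within $\epsilon$ of the optimum over all schedules. Its runtime is polynomial in the input length, $H/a$, and $\|c\|_1/\epsilon$.*

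*Proof.* By Lemma 5, each cut raises $\rho(\mathcal B)$ by at most $\Delta\eta=9(H/a)^2\|c\|_1/G$. The equilibrium cost is $(\Delta+\|w\|_1)$-Lipschitz in $\nu$. So the output has equilibrium cost at most

$$\rho+nR\,\Delta\eta+(\Delta+\|w\|_1)\,\|U-L\|\,2^{-R}.$$

Choose $R$ to make the last term at most $\epsilon/2$. Then choose $G>H/a$ to do the same for the middle term. The algorithm solves $2nR$ linear programs with $O(n^2G^2)$ variables each. By Theorem 2(a), $\rho$ is the long-run optimum over all schedules. $\square$

## Stochastic optimization

We now turn to the second setting of Wilder et al. Nature draws one of $m$ scenarios, each satisfying (A1)–(A3) with the same box. The planner commits to a schedule or a lottery without learning the scenario. Burden and spending are long-run averages, in expectation over both the scenario and the lottery.

Here timing can help. A pulse can be long enough to suppress a fast epidemic for a while, yet recur often enough that a slow epidemic responds only to its average. The same spending then serves both scenarios.

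Our examples have a treatable core group and a second group that it infects:

$$\dot x_1=a+(1+r)x_1(1-x_1)-(1+u)x_1,\qquad\dot x_2=a+Ax_1(1-x_2)-x_2. \tag{6}$$

Here $0<a\le1$. Spending is $u\ge0$, burden is $x_2$, and only $r$ is uncertain.

**Lemma 6.** *In system (6):*

*(a) If $u\le r-1$ is constant, then $\bar x_2\ge A/(A+1+r)$.*

*(b) Let $I$ be an interval of length $\ell$ such that $\int_s^tu\ge(r+1)(t-s)-D$ for all $s<t$ in $I$. Then $\int_Ix_2\le(1+Ae^D)(1+a\ell)$.*

*Proof.* At equilibrium, $a>0$ gives $(1+r)\bar x_1>r-u\ge1$. Also $\bar x_2\ge A\bar x_1/(1+A\bar x_1)$. This proves (a).

For (b), measure time from the start of $I$. From $\dot x_1\le a+(r-u)x_1$ we get $x_1(t)\le e^D(e^{-t}+a)$, so $\int_Ix_1\le e^D(1+a\ell)$. Now integrate $\dot x_2\le a+Ax_1-x_2$ over $I$. $\square$

Suppose $u$ has period $P$ and mean $r+1$ on $I$. Counting full periods shows that the hypothesis of (b) holds with $D=(r+1)P$, whatever the length of $I$.

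**Theorem 5.**

*(a) With $m$ scenarios, every periodic schedule can be replaced by a lottery that spends at most $m$ times as much and has no greater long-run prevalence in any group or scenario.*

*(b) For every $m$ and $\kappa<m$, there are an instance of (6) with $m$ scenarios and a periodic schedule such that every lottery spending at most $\kappa$ times as much has strictly greater burden.*

*(c) For every $\Lambda$, there are an instance of (6) with two scenarios and a periodic schedule such that every lottery spending no more has at least $\Lambda$ times its burden.*

*Proof.* (a) Apply Theorem 1 to the periodic trajectory in each scenario. Draw once from each of the $m$ lotteries and take the coordinatewise maximum. Its spending is at most the sum of theirs. It does at least as well in each scenario, because $\bar x$ is nonincreasing.

(b) Take a large integer $b$. Put $Z=\sum_{j=1}^mb^j$ and $A=b^{m+1}Z$, and allow $u\in[0,b^m]$. Scenario $j$ has $r=b^j-1$ and probability $b^j/Z$.

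*Lotteries.* Fix a constant $u$. In each scenario with $u\le b^j-2$, Lemma 6(a) gives $\bar x_2\ge1-1/(bZ)$. Each remaining scenario has $b^j<ub/(b-2)$. Summing a geometric series, their total probability is at most $ub^2/((b-1)(b-2)Z)$. So for any $a$, a lottery with $\mathbb Eu\le\kappa$ has burden at least

$$1-\frac1Z\Big(\frac1b+\frac{\kappa b^2}{(b-1)(b-2)}\Big). \tag{7}$$

*The schedule.* We nest pulses inside pulses. A level-$m$ block is an interval of length $\ell_m$ on which $u=b^m$. For $j<m$, a level-$j$ block has length $\ell_j$ and repeats the following pattern a whole number of times: one level-$(j+1)$ block, then $u=0$ for time $(b-1)\ell_{j+1}$. The mean of $u$ on a level-$j$ block is therefore $b^j$. The schedule repeats a level-0 block forever. It spends 1, and level-$j$ blocks fill a fraction $b^{-j}$ of the time.

In scenario $j$, Lemma 6(b) applies to each level-$j$ block, with $D_m=0$ and $D_j=b^{j+1}\ell_{j+1}$ for $j<m$. Since $D_j$ does not depend on $\ell_j$, we can choose $\ell_m,\dots,\ell_1$ in that order so that $\ell_j\ge2b(1+Ae^{D_j})$. Then set $a=1/\ell_1$.

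In scenario $j$, the mean of $x_2$ on each level-$j$ block is now at most $1/b$. So the schedule has burden at most

$$\sum_{j=1}^m\frac{b^j}Z\Big(1-b^{-j}\Big(1-\frac1b\Big)\Big)=1-\frac mZ\Big(1-\frac1b\Big).$$

Since $\kappa<m$, this is less than (7) for large $b$.

(c) Take an integer $k\ge6$, put $A=k$, and allow $u\in[0,k]$. Let $r=k-1$ with probability $4/k$, and let $r=k-5$ otherwise.

By Lemma 6(a), a constant $u$ has burden at least $1/2$ if $u\le k-6$, and at least $2/k$ if $u\le k-2$. Its burden is therefore always at least $(k-2-u)/(2k)$. So a lottery with $\mathbb Eu\le k-4$ has burden at least $1/k$.

Now alternate $u=k$ for time $\ell$ with $u=0$ for time $4\ell/(k-4)$. This spends $k-4$ and is idle a fraction $4/k$ of the time.

When $r=k-1$, apply Lemma 6(b) to each active phase with $D=0$. The burden is at most $4/k+(1+k)(1/\ell+a)$. When $r=k-5$, apply it to arbitrarily long intervals with $D=k\ell$. The burden is at most $(1+ke^{k\ell})a$.

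Taking $\ell$ large and then $a$ small makes the expected burden at most $17/k^2$. The ratio is at least $k/17$, which is unbounded. $\square$

## Conclusion and additional related work

With known, constant parameters, the timing of outreach offers nothing in the long run beyond sharing time between constant allocations. Under uncertainty, the same restriction can cost a factor equal to the number of scenarios.

These results have limits. They concern continuous time, so they do not cover the discrete-time recursion of Wilder et al. They exclude immunity and demographic trends. They also require outreach costs to be linear or convex in the rate. Pulses can benefit from a different accounting, as in the work of Liu, Zhou, and Van Mieghem (2019). We do not determine the exact optimum under a budget that binds at every instant, or compute optimal schedules under uncertainty.

Much work on epidemic resource allocation optimizes a linearization (Preciado et al. 2014; see Nowzari, Preciado, and Pappas 2016). Mai, La, and Battou (2021) study the nonlinear equilibrium problem with constant controls and give conditions under which a convex relaxation is exact. Gros and Gros (2020) prove that stop-and-go control is cost-neutral in a one-dimensional model. Ofir et al. (2023) ask whether periodic inputs can beat constant ones in a different cooperative system.

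Our proofs use several established ideas. Sorting coordinates by quantile underlies Bach's (2019) treatment of continuous submodular minimization. Mean-preserving transfers come from majorization theory (Hardy, Littlewood, and Pólya 1934). Long-run control problems have linear programming formulations over distributions on the full state space (Gaitsgory and Rossomakhine 2006), and programs over local marginals are exact for sums of submodular costs (Thapper and Živný 2012). The additional step here is Lemma 4, which turns groupwise balance into equilibria while respecting both the status quo rates and the caps.
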